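\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{thm-restate}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Dp}{\mathcal{D}_{>0}^n}
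\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\hk}{\hat\kappa}
\newcommand{\hks}{\hat\kappa^\star}
\newcommand{\hko}{\hat\kappa^\circ}
\newcommand{\diag}[1]{\operatorname{diag}(#1)}
\newcommand{\length}[1]{\operatorname{length}(#1)}
\newcommand{\dep}{\operatorname{depth}_\tau}
\newcommand{\mc}{\operatorname{maxcut}}
\newcommand{\Cen}{\mathsf{Center}}

\title{A hierarchy of handicap numbers for linear complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Linear Complementarity Problem (LCP) with a sufficient matrix $\mM$ can be solved in time polynomial in the input size $L$ and the handicap number $\hk(\mM)$. E.-Nagy and V\'egh (2026) replaced $\hk(\mM)$ by its best value $\hks(\mM)$ under row rescalings, and observed that $\hks(\mM)$ may be exponentially large already for $3\times 3$ matrices. We show that a large optimized handicap is an obstacle only if it is caused by many indices that are \emph{pairwise} badly conditioned.

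We assign a handicap to every pair of indices, and let $\hks_k(\mM)$ be the smallest value such that, after a rescaling, any $k+1$ indices include one pair whose handicap is at most this value. This sequence starts at $\hks(\mM)$, up to a polynomial factor, and decreases to $0$ for every sufficient matrix. It may drop from exponentially large to $0$ in a single step. Our main result is a deterministic algorithm with running time $L^{O(k)}(1+\hks_k(\mM))^k$. If every pair is allowed its own rescaling, the exponent becomes $O(k\log n)$. The algorithm is given neither a rescaling nor the well conditioned pairs. It is a recursive interior point method that changes one complementarity product at a time, and calls itself on the variables that react too strongly.

We also prove that it is NP-hard to tell a polynomial handicap from an optimized handicap of $2^{n^{1-\epsilon}}$, and that good rescalings cannot be found in polynomial time unless $\mathrm{P}=\mathrm{NP}$. This answers questions of E.-Nagy and V\'egh, and of Ma, V\'egh, and Vladu.
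\end{abstract}

\section{Introduction}
The Linear Complementarity Problem (LCP) with data $\mM\in\R^{n\times n}$ and $q\in\R^n$ asks for vectors $x,s\in\R^n$ with
\begin{equation}\label{eq:LCP}\tag{LCP$(\mM,q)$}
s=\mM x+q\, ,\quad x^\top s=0\, ,\quad x,s\ge\0\, .
\end{equation}
It is NP-complete in general, and polynomially solvable if $\mM$ is positive semidefinite, a case that includes linear and convex quadratic programming; see \cite{CPS}. Between these extremes lie the sufficient matrices. They include all $\Pm$-matrices, that is, matrices with positive principal minors. No polynomial algorithm is known for either class.

\paragraph{The handicap number and its optimized version}
For $x\in\R^n$, let $\cI^+_\mM(x)$ be the set of indices $i$ with $x_i(\mM x)_i>0$. The \emph{handicap number} $\hk(\mM)$ is the least $\kappa\ge0$ for which
\begin{equation}\label{eq:handicap}
x^\top\mM x+4\kappa\sum_{i\in\cI^+_\mM(x)}x_i(\mM x)_i\ge0\qquad\forall x\in\R^n\, .
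\end{equation}
A matrix is \emph{sufficient} if and only if its handicap number is finite \cite{GC,Valiaho}; the reader may take this as the definition. The interior point algorithm (IPA) of Kojima, Megiddo, Noma, and Yoshise \cite{KMNY} runs in time polynomial in the encoding length and linear in $\hk(\mM)$.

Two recent papers improve on this bound. E.-Nagy and V\'egh \cite{ENV} replace $\hk(\mM)$ by the \emph{optimized handicap number} $\hks(\mM)\coloneqq\inf\{\hk(\mD\mM)\mid\mD\in\Dp\}$, where $\Dp$ is the set of positive diagonal matrices. Ma, V\'egh, and Vladu \cite{MVV} reduce the dependence on both numbers from linear to square root.

These bounds are governed by the worst part of the matrix. There are $3\times3$ sufficient matrices whose optimized handicap is exponential in the encoding length \cite[Proposition 1.6]{ENV}, and a single principal submatrix of this kind makes all of the above bounds exponential. We ask how much of the matrix has to be badly conditioned before the LCP can become hard.

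\paragraph{Pairwise handicaps}
To locate the handicap within the matrix, we look at vectors that have just one positive term in \eqref{eq:handicap}. For distinct indices $i$ and $j$, let
\begin{equation}\label{eq:eta}
\eta_{ij}(\mM)\coloneqq\sup\left\{\frac{-x_i(\mM x)_i}{x_j(\mM x)_j}\;\middle|\;\cI^+_\mM(x)=\{j\}\right\}\, ,
\end{equation}
where $\sup\emptyset=0$. Informally, this measures how strongly the $i$-th variables may react when the $j$-th complementarity condition is perturbed and all others are kept. Directly from the definition,
\begin{equation}\label{eq:eta-basic}
0\le\eta_{ij}(\mM)\le1+4\hk(\mM)\qquad\mbox{and}\qquad\eta_{ij}(\mD\mM)=\frac{\mD_{ii}}{\mD_{jj}}\,\eta_{ij}(\mM)\quad\forall\mD\in\Dp\, .
\end{equation}

\begin{definition}\label{def:kth}
Let $\mM$ be sufficient and $k\ge1$. The \emph{$k$-th handicap number} $\hk_k(\mM)$ is the least $\kappa\ge0$ such that every set of $k+1$ indices contains two distinct indices $i,j$ with
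\[
\max\{\eta_{ij}(\mM),\eta_{ji}(\mM)\}\le1+4\kappa\, .
\]
Its \emph{optimized} version is $\hks_k(\mM)\coloneqq\inf\{\hk_k(\mD\mM)\mid\mD\in\Dp\}$. The \emph{pairwise optimized} version $\hko_k(\mM)$ is defined in the same way as $\hk_k(\mM)$, with $\sqrt{\eta_{ij}(\mM)\eta_{ji}(\mM)}$ in place of the maximum.
\end{definition}

Thus, $\hk_k(\mM)\le\kappa$ says that the pairs with handicap above $\kappa$ form a graph with no clique of size $k+1$. These pairs may be arbitrarily badly conditioned, and they may make up a $(1-1/k)$ fraction of all pairs. By \eqref{eq:eta-basic}, using the geometric mean amounts to giving each pair its own best rescaling. We have $\hko_k(\mM)\le\hks_k(\mM)$, and
\[
\hks(\mM)\ge\hks_1(\mM)\ge\hks_2(\mM)\ge\ldots\ge\hks_n(\mM)=0\, .
\]
The first inequality is tight up to a polynomial factor (Lemma~\ref{lem:first-level}), and the last equality holds since there are no sets of $n+1$ indices.

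\subsection{Our contributions}
Our main result shows that any member of this sequence can take over the role of the handicap number.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
There is a deterministic algorithm that, given a sufficient matrix $\mM\in\Q^{n\times n}$, a vector $q\in\Q^n$, and $k\in\{1,\ldots,n\}$, finds a solution to $\LCP(\mM,q)$ or correctly concludes that none exists, in time
\[
L^{O(k)}\bigl(1+\hks_k(\mM)\bigr)^k\, ,\qquad\mbox{where }L=\length{\mM,q}\, .
\]
\end{restatable}

For $k=1$, we recover the running time bound of \cite[Theorem 1.5]{ENV} for sufficient matrices, without running the ellipsoid method over the rescalings. At the cost of a logarithmic factor in the exponent, we can dispense with a common rescaling altogether.

\begin{restatable}{theorem}{pairthm}\label{thm:pair}
For $n\ge2$, the problem in Theorem~\ref{thm:main} can also be solved deterministically in time
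\[
\bigl(L\,(1+\hko_k(\mM))\bigr)^{O(k\log n)}\, .
\]
\end{restatable}

Hence, a sufficient LCP is solvable in quasipolynomial time unless it has more than polylogarithmically many indices such that \emph{every} pair of them is badly conditioned under \emph{every} rescaling.

For an example, call $\mM$ a \emph{$k$-block $\Pm$-matrix} if the indices can be partitioned into $k$ blocks such that each $x\neq\0$ satisfies $\sum_{i\in B}x_i(\mM x)_i>0$ for some block $B$. This is the $\Pm$-property on Cartesian products, which arises in games with $k$ players; see \cite[Section 3.5]{FP}. It means positive definiteness for $k=1$, and gives all $\Pm$-matrices for $k=n$.

\begin{restatable}{proposition}{blockprop}\label{prop:block}
Every $k$-block $\Pm$-matrix has $\hk_k(\mM)=0$. For all $k\ge3$, $m\ge1$, and integers $\alpha\ge2$, there is an integer $k$-block $\Pm$-matrix of order $km$, with entries of absolute value at most $2\alpha$, that satisfies $1+4\hko_{k-1}(\mM)\ge\alpha/4$. This inequality survives the deletion of any $m-1$ indices.
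\end{restatable}

For fixed $k$, Theorem~\ref{thm:main} is therefore polynomial on all row rescalings of $k$-block $\Pm$-matrices, even if the partition and the rescaling are both hidden. On the same matrices, the bounds in \cite{KMNY,ENV,MVV} can be exponential. The proposition also shows that each level $k\ge3$ can be exponentially better than the preceding one.

\medskip

We now outline the algorithm. We keep a positive point $(x,s)$ whose products $x_is_i$ follow targets governed by a weight vector $g$, the inverse of the current rescaling. An ordinary IPA moves all products at once, and the most sensitive variable limits the step length. We move a single product $x_js_j$ and keep the others fixed. The displacement then has one positive term, as in \eqref{eq:eta}. Consequently, only indices $i$ with $\eta_{ij}g_j\gg g_i$ can move far. We use the Newton equation for the indices that move little, and keep the nonlinear equation for the set $T$ of those that move far. Eliminating the former leaves a problem of the same type on $T$, which we solve recursively from scratch. In particular, we never trace the curve between two consecutive iterates. All elements of $T$ form bad pairs with $j$, so the clique number drops in the recursive call.

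The weights have to be learned along the way. In \cite{ENV}, a failure of the IPA yields a linear inequality satisfied by all good rescalings. In our setting, a failed recursive call only tells us that the weights are wrong for \emph{some} pair $\{i,j\}$ with $i\in T$. The key observation is that all these alternatives call for the same correction: it is always safe to halve $g_j$. For Theorem~\ref{thm:pair}, we show that taking medians of the rescalings preferred by the individual pairs gives weights for which $T$ always misses a $1/(2k)$ fraction of the indices.

Several ingredients have precedents. Treating the failure of an IPA as information about the matrix goes back to Ill\'es, Nagy, and Terlaky \cite{INT}, and using it to learn a rescaling is due to \cite{ENV}. The numbers $\eta_{ij}$ are modelled on the pairwise circuit imbalances of Dadush, Huiberts, Natura, and V\'egh \cite{DHNV}. They are also related to the entries of the inverse Newton matrix, which \cite{MVV} studies as a weighted digraph at each iterate. Target following and weighted LCPs appear in \cite{JRTV,Potra}. Growing a subproblem by adding the violated constraints is familiar from Clarkson's algorithm \cite{Clarkson}, and nested searches along a \emph{given} order of the coordinates are a standard tool for problems with unique solutions, see \cite{FGMS}.

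\medskip

Our last result explains why the algorithm has to work without knowing its parameters or a good rescaling. The complexity of approximating $\hk(\mM)$ and $\hks(\mM)$ was raised in \cite{ENV}, where the lack of a preconditioning algorithm is also noted. Constant factor hardness for $\hk(\mM)$ was shown in \cite{MVV}, leaving open whether even its logarithm is hard to approximate.

\begin{restatable}{theorem}{hardthm}\label{thm:hard}
Let $0<\epsilon<1$ be fixed, and let the input be a rational $n\times n$ $\Pm$-matrix $\mM$.
\begin{enumerate}[(i)]
\item It is NP-hard to distinguish the case $\hk(\mM)\le n^2$ from the case that $\hko_k(\mM)\ge2^{n^{1-\epsilon}}$ for all $k\le n^{1-\epsilon}$. In the second case, we also have $\hk(\mM)\ge\hks(\mM)\ge2^{n^{1-\epsilon}}$.
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds $\mD\in\Dp$ with $\hk(\mD\mM)\le2^{n^{1-\epsilon}}$ for all inputs with $\hks(\mM)\le n^2$.
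\end{enumerate}
\end{restatable}

We do not obtain a polynomial algorithm for all sufficient matrices. For $k$ close to $n$, Theorem~\ref{thm:main} is worse than enumerating the complementary supports, and for $k=1$ it does not match the square root dependence in \cite{MVV}.

\paragraph{Organization}
Section~\ref{sec:prelim} collects basic facts and describes the matrices that occur in the recursion. Section~\ref{sec:pairwise} proves the main inequality on pairwise handicaps, as well as Proposition~\ref{prop:block}. Section~\ref{sec:depth} introduces a depth parameter and bounds it in terms of $\hks_k$ and $\hko_k$. Section~\ref{sec:alg} presents the algorithm and proves Theorems~\ref{thm:main} and~\ref{thm:pair}. Theorem~\ref{thm:hard} is proved in Section~\ref{sec:hard}, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
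We write $[n]=\{1,\ldots,n\}$ and $a^+=\max\{a,0\}$. The entrywise product of two vectors is $u\circ v$, and $e^j$ is the $j$-th unit vector. Throughout, $\|\cdot\|$ stands for the $\ell_\infty$-norm and the operator norm it induces. The binary encoding length $\length{\cdot}$ counts at least one bit for every entry. We use the standard bounds on the encoding length of determinants, and the polynomial solvability of linear programs; see \cite{GLS}. We abbreviate $\eta_{ij}=\eta_{ij}(\mM)$.

\paragraph{Sufficient matrices and $\Pm$-matrices}
We rely on the following two results.

\begin{lemma}[{\cite[Section 3.3]{CPS}}]\label{lem:P}
A square matrix $\mA$ is a $\Pm$-matrix if and only if $\max_iu_i(\mA u)_i>0$ for every $u\neq\0$. In this case, $\LCP(\mA,q)$ has exactly one solution for every $q$.
\end{lemma}

It follows that adding a nonnegative diagonal matrix to a principal submatrix of a $\Pm$-matrix gives a $\Pm$-matrix, and hence a nonsingular one.

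\begin{theorem}[{\cite[Theorem 1.2]{ENV}}]\label{thm:bit}
Every sufficient $\mM\in\Q^{n\times n}$ satisfies $\hk(\mM)\le2^{O(n\length{\mM})}$.
\end{theorem}

\paragraph{Sections}
Let $\mM$ be sufficient and $0<\delta\le1$. We will work with the regularized matrix $\mM_\delta\coloneqq\mM+\delta\mI$, and with an integer $H\ge2$ such that
\begin{equation}\label{eq:H}
H\ge n\,(1+4\hk(\mM))\,(1+\|\mM\|)^2/\delta\, .
\end{equation}
In particular, $n\le H$ and $\eta_{ij}\le H$ for all $i\neq j$.

Let $\emptyset\neq S\subseteq[n]$. A matrix $\mA\in\R^{S\times S}$ is a \emph{section} of $\mM_\delta$ on $S$ if every $u\in\R^S$ can be extended to a vector $\tilde u\in\R^n$ with
\[
(\mM_\delta\tilde u)_S=\mA u\qquad\mbox{and}\qquad\tilde u_i(\mM_\delta\tilde u)_i\le0\quad\forall i\notin S\, .
\]
Sections of other matrices are defined in the same way. Note that $\mM_\delta$ is a section of itself, and that a section of a section is again a section. The next lemma gives bounds that are uniform over all sections.

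\begin{lemma}\label{lem:section}
Let $\mA$ be a section of $\mM_\delta$ on $S$.
\begin{enumerate}[(a)]
\item We have $\|\mA\|\le H$, and $\max_iu_i(\mA u)_i\ge\|u\|^2/H$ for all $u\in\R^S$. Thus, $\mA$ is a $\Pm$-matrix.
\item If $x\circ(\mA x+q)\le W\1$ for some $W\ge0$, then $\|x\|\le H\|q\|+\sqrt{HW}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} Let $\0\neq x\in\R^n$ and $p\coloneqq\max_ix_i(\mM_\delta x)_i$. Then $x_i(\mM x)_i\le p$ for all $i$, and $x^\top\mM x\le np-\delta\|x\|^2$. By \eqref{eq:handicap}, $\delta\|x\|^2\le n(1+4\hk(\mM))p^+$. Hence, $p\ge c\|x\|^2$ for $c\coloneqq\delta/(n(1+4\hk(\mM)))\ge1/H$.

Let us apply this to the extension $\tilde u$ of a vector $u\neq\0$. The maximum must be attained in $S$, and so
\[
c\|u\|^2\le c\|\tilde u\|^2\le\max_{i\in S}u_i(\mA u)_i\le\|u\|\,\|\mM_\delta\|\,\|\tilde u\|\, .
\]
This gives the second claim, and also $\|\tilde u\|\le\|\mM_\delta\|\|u\|/c$. Therefore, $\|\mA u\|\le\|\mM_\delta\|^2\|u\|/c\le H\|u\|$.

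\textbf{(b)} By part (a), $\|x\|^2/H\le W+\|q\|\|x\|$, and the claim follows by solving this quadratic inequality.
\end{proof}

\section{Pairwise handicaps}\label{sec:pairwise}
The definition \eqref{eq:eta} only involves vectors with one positive term. By superposition, it controls all vectors.

\begin{lemma}\label{lem:super}
Let $\mA$ be a section of $\mM_\delta$ on $S$. For all $u\in\R^S$ and $i\in S$,
\[
\sqrt{\bigl(-u_i(\mA u)_i\bigr)^+}\le\sum_{j\in S\setminus\{i\}}\sqrt{\eta_{ij}\,\bigl(u_j(\mA u)_j\bigr)^+}\, .
\]
\end{lemma}
\begin{proof}
The extension of $u$ has no positive terms outside $S$, so it suffices to consider $\mA=\mM_\delta$. Let $y\coloneqq\mA u$. Both sides are continuous in $u$, and $\mA$ is nonsingular. We may thus assume that $u$ and $y$ have no zero entries, and also that $u_iy_i<0$. Let $z_l\coloneqq|y_l/u_l|$ for $l\in[n]$, $\mZ\coloneqq\diag{z}$, and $\cI^+\coloneqq\cI^+_\mA(u)$. Then $(\mA+\mZ)u=\sum_{j\in\cI^+}2y_je^j$, that is,
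\[
u=\sum_{j\in\cI^+}v^{(j)}\qquad\mbox{for}\qquad v^{(j)}\coloneqq2y_j(\mA+\mZ)^{-1}e^j\, .
\]
Fix $j\in\cI^+$ and let $v=v^{(j)}$. We have
\[
v_l(\mM v)_l\le v_l(\mA v)_l=-z_lv_l^2\quad\forall l\neq j\, ,\qquad v_j(\mM v)_j\le v_j(2y_j-z_jv_j)\le y_j^2/z_j=u_jy_j\, .
\]
If $v_i\neq0$, then $v_i(\mM v)_i<0$, and \eqref{eq:handicap} forces $\cI^+_\mM(v)=\{j\}$. Now \eqref{eq:eta} yields $z_iv_i^2\le\eta_{ij}u_jy_j$. This inequality also holds if $v_i=0$. The lemma follows, since $\sqrt{-u_iy_i}=\sqrt{z_i}\,|u_i|\le\sum_{j\in\cI^+}\sqrt{z_i}\,|v^{(j)}_i|$.
\end{proof}

As a first consequence, the first level of the hierarchy is essentially the usual handicap number.

\begin{lemma}\label{lem:first-level}
For every sufficient $\mM$, we have $1+4\hk_1(\mM)\le1+4\hk(\mM)\le n^2(1+4\hk_1(\mM))$. The same inequalities hold for $\hks_1(\mM)$ and $\hks(\mM)$.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:eta-basic}. Letting $\delta\to0$ shows that Lemma~\ref{lem:super} also holds for $\mA=\mM$. By the Cauchy--Schwarz inequality, the absolute value of each negative term $u_i(\mM u)_i$ is at most $n(1+4\hk_1(\mM))$ times the sum of the positive terms. Summing over $i$ gives the second inequality. For the last claim, apply both inequalities to $\mD\mM$ and take the infimum.
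\end{proof}

\subsection{Examples separating the levels}
\blockprop*
\begin{proof}
A $k$-block $\Pm$-matrix is a $\Pm$-matrix by Lemma~\ref{lem:P}. Among any $k+1$ indices, there are two indices $i,j$ in the same block $B$. If $\cI^+_\mM(x)=\{j\}$, then $B$ is the only block that can have a positive sum, and hence $-x_i(\mM x)_i<x_j(\mM x)_j$. Thus, $\eta_{ij}\le1$, and likewise $\eta_{ji}\le1$. This shows $\hk_k(\mM)=0$.

For the second part, let $\mP$ be the $k\times k$ cyclic permutation matrix with one of its nonzero entries changed to $-1$, and let $\mJ$ be the $m\times m$ all-ones matrix. The matrix $\mC\coloneqq\mI-2\alpha\mP$ has determinant $1+(2\alpha)^k$, and its other principal minors equal $1$. Let $\mM\coloneqq\mI+\mC\otimes\mJ$, with the natural blocks $B_1,\ldots,B_k$. For $x\neq\0$, let $\xi\in\R^k$ be the vector of block sums of $x$. Then,
\[
\sum_{i\in B_a}x_i(\mM x)_i=\sum_{i\in B_a}x_i^2+\xi_a(\mC\xi)_a\, .
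\]
This is positive for some $a$: by Lemma~\ref{lem:P} if $\xi\neq\0$, and trivially if $\xi=\0$.

After deleting any $m-1$ indices, we can still pick one index from each block. These give the principal submatrix $2(\mI-\alpha\mP)$. Passing to a principal submatrix cannot increase $\eta_{ij}$, as vectors can be padded with zeros. It thus suffices to show $\eta_{ij}(\mI-\alpha\mP)\ge\alpha/4$ for all $i\neq j$.

Suppose that $i$ comes $d$ steps after $j$ on the cycle. Set $x_j=1$, then $x_l=\alpha(\mP x)_l$ for the successive indices $l$ strictly between $j$ and $i$, then $x_i=\alpha(\mP x)_i/2$, and let the other entries be $0$. In $x\circ(\mI-\alpha\mP)x$, the $i$-th entry is $-\alpha^{2d}/4$. The $j$-th entry is $1$ if $d<k-1$, and $1+\alpha^k/2\le\alpha^k$ if $d=k-1$. All other entries vanish. The ratio in \eqref{eq:eta} is at least $\min\{\alpha^2,\alpha^{k-2}\}/4\ge\alpha/4$.
\end{proof}

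\section{The depth of an index set}\label{sec:depth}
Theorems~\ref{thm:main} and~\ref{thm:pair} will both follow from a bound in terms of a single combinatorial parameter. Let us fix a threshold $\tau\ge1$. For $S\subseteq[n]$, weights $g\in\R^S_{>0}$, and $j\in S$, let
\[
N_g(j)\coloneqq\{i\in S\setminus\{j\}\mid\eta_{ij}\,g_j>\tau g_i\}\, .
\]

\begin{definition}\label{def:depth}
We let $\dep(\emptyset)\coloneqq0$, and for $\emptyset\neq S\subseteq[n]$,
\[
\dep(S)\coloneqq1+\min_{g\in\R^S_{>0}}\ \max_{j\in S}\ \dep(N_g(j))\, .
\]
\end{definition}

\begin{lemma}\label{lem:witness}
If $T\subseteq S$, then $\dep(T)\le\dep(S)$. Further, the minimum in Definition~\ref{def:depth} is attained by weights with $H^{-n}\le g_i\le1$ for all $i\in S$.
\end{lemma}
\begin{proof}
The first part follows by induction on $|S|$, restricting the optimal weights for $S$ to $T$.

For the second part, take optimal weights and sort them. Suppose two consecutive weights have ratio greater than $H$. Multiply all weights below this gap by a common factor such that the ratio becomes $H$. We claim that no set $N_g(j)$ gains an element $i$. If $j$ is below and $i$ is above the gap, then $\eta_{ij}g_j\le Hg_j\le g_i$ holds after the change. In all other cases, $g_j/g_i$ does not increase. By the first part, the weights remain optimal. After treating all such gaps, we normalize the largest weight to $1$.
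\end{proof}

\begin{lemma}\label{lem:depth-k}
If $\tau>1+4\hks_k(\mM)$, then $\dep([n])\le k$.
\end{lemma}
\begin{proof}
Choose $\mD\in\Dp$ with $1+4\hk_k(\mD\mM)\le\tau$, and let $g_i\coloneqq1/\mD_{ii}$. Let us join $i$ and $j$ by an edge if $\max\{\eta_{ij}(\mD\mM),\eta_{ji}(\mD\mM)\}>\tau$. This graph has no clique of size $k+1$. By \eqref{eq:eta-basic}, $N_g(j)$ consists of neighbours of $j$. Hence, if we use the restriction of $g$ to a set $S$, then each $N_g(j)$ has smaller clique number than $S$. By induction, the depth of every set is at most its clique number.
\end{proof}

In the next lemma, each pair comes with its own rescaling. These need not be compatible, but every index can be made to agree with half of its partners.

\begin{lemma}\label{lem:depth-log}
If $\tau\ge1+4\hko_k(\mM)$, then $\dep([n])\le\lfloor2k\ln n\rfloor+1$.
\end{lemma}
\begin{proof}
We show that every set $S$ of size $m\ge1$ has weights $g$ with
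\begin{equation}\label{eq:shrink}
|N_g(j)|\le\left(1-\frac1{2k}\right)m\qquad\forall j\in S\, .
\end{equation}
This suffices, because $n(1-1/(2k))^h<1$ for $h>2k\ln n$.

Let us join $i,j\in S$ by an edge if $\eta_{ij}\eta_{ji}\le\tau^2$. Independent sets in this graph have size at most $k$, so its chromatic number is at least $m/k$. Consequently, it has a nonempty induced subgraph $(S',E')$ with minimum degree at least $m/k-1$. In particular, $|S'|\ge m/k$.

For every edge $ij\in E'$, we can select real numbers $a_{ij}=-a_{ji}$ with $\eta_{ij}\le\tau\exp(a_{ij})$ and $\eta_{ji}\le\tau\exp(a_{ji})$. Let $\omega\in\R^{S'}$ minimize
\[
\sum_{ij\in E'}|\omega_i-\omega_j-a_{ij}|\, ;
\]
the minimum is attained since this is a linear program. We set $g_i\coloneqq\exp(\omega_i)$ for $i\in S'$.

Let $j\in S'$. By optimality, $\omega_j$ is a median of the numbers $\omega_i-a_{ij}$ over the neighbours $i$ of $j$ in $S'$. Thus, at least half of these neighbours satisfy $\omega_i-a_{ij}\ge\omega_j$, and therefore $\eta_{ij}g_j\le\tau g_i$. Counting $j$ as well, $N_g(j)$ misses at least $1+(m/k-1)/2\ge m/(2k)$ elements of $S$. For $j\in S\setminus S'$, we choose $g_j$ so small that $N_g(j)$ is disjoint from $S'$. This proves \eqref{eq:shrink}.
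\end{proof}

\section{An LCP algorithm with $k$-th handicap number dependence}\label{sec:alg}
Throughout this section, $\mM$ is a rational sufficient matrix, $\delta$ is rational, $H$ is as in \eqref{eq:H}, and $\tau$ is an integer with $1\le\tau\le2H$.

The main subroutine is $\Cen_h(\mA,q,w,\varepsilon)$. Its input is an integer $h\ge0$, a rational section $\mA$ of $\mM_\delta$ on a set $S$, vectors $q\in\Q^S$ and $w\in\Q^S_{\ge0}$, and a rational $\varepsilon>0$. Its task is to find $x$ with
\begin{equation}\label{eq:task}
x>\0\, ,\qquad s\coloneqq\mA x+q>\0\, ,\qquad\|x\circ s-w\|\le\varepsilon\, .
\end{equation}

\begin{theorem}\label{thm:center}
$\Cen_h(\mA,q,w,\varepsilon)$ either returns a solution to \eqref{eq:task} or reports failure. It does not fail if $\dep(S)\le h$. For $h\ge1$, its running time is at most $\tau^h\Lambda^{O(h)}$, where $\Lambda\coloneqq n+\log_2H+\length{\mA,q,w,\varepsilon}$.
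\end{theorem}

The subroutine maintains weights $g\in[H^{-n},1]^S$, a parameter $\mu>0$, a base vector $b\ge\0$, and a point $x>\0$ with $s=\mA x+q>\0$ and $x\circ s\approx b+\mu g$. We use the parameters
\[
\gamma\coloneqq\frac1{32n\tau}\, ,\qquad\sigma\coloneqq\frac{\gamma}{4n}=8\tau\gamma^2\, ,\qquad\varepsilon'\coloneqq\frac{\gamma^2\mu}{4n^2H^{n+1}}\, .
\]

\subsection{Changing a single product}
Suppose we wish to change $x_js_j$ by $\beta$ and to keep the other products. For a set $T\subseteq S\setminus\{j\}$ and $F\coloneqq S\setminus T$, a \emph{$T$-step} is a pair $(\Delta x,\Delta s)$ with $\Delta s=\mA\Delta x$ such that, for $x'\coloneqq x+\Delta x$ and $s'\coloneqq s+\Delta s$,
\begin{align}
s_i\Delta x_i+x_i\Delta s_i&=\beta e^j_i&&\forall i\in F\, ,\label{eq:lin}\\
x'_i,s'_i>0\, ,\quad|x'_is'_i-x_is_i|&\le\varepsilon'&&\forall i\in T\, .\label{eq:nonlin}
\end{align}
For $T=\emptyset$, this is an ordinary Newton step. For $T\neq\emptyset$, let $\mZ$ be the diagonal matrix with entries $s_i/x_i$, $i\in F$. We can rewrite \eqref{eq:lin} as
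\[
(\mA_{FF}+\mZ)\Delta x_F=(\beta/x_j)e^j-\mA_{FT}\Delta x_T\, .
\]
The matrix on the left is nonsingular. Eliminating $\Delta x_F$ gives $s'_T=\mA'x'_T+q'$, where
\begin{equation}\label{eq:child}
\begin{gathered}
\mA'\coloneqq\mA_{TT}-\mA_{TF}(\mA_{FF}+\mZ)^{-1}\mA_{FT}\, ,\\
q'\coloneqq s_T-\mA'x_T+c\, ,\qquad c\coloneqq(\beta/x_j)\,\mA_{TF}(\mA_{FF}+\mZ)^{-1}e^j\, .
\end{gathered}
\end{equation}
The matrix $\mA'$ is a section of $\mA$, and hence of $\mM_\delta$. Indeed, solving \eqref{eq:lin} with $\beta=0$ extends any $\Delta x_T$ to a vector with $\Delta s_T=\mA'\Delta x_T$ and $\Delta x_i\Delta s_i\le0$ for $i\in F$. Thus, we can look for a $T$-step by calling
\begin{equation}\label{eq:call}
\Cen_{h-1}(\mA',q',x_T\circ s_T,\varepsilon')\, .
\end{equation}
We say that $i\in F$ is \emph{disturbed} by a $T$-step if $|\Delta x_i\Delta s_i|>\sigma\mu g_i$. The next lemma is the heart of the analysis. Note that it makes no assumption on how far the variables in $T$ move.

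\begin{lemma}\label{lem:step}
Assume $x,s>\0$, $x\circ s\ge\mu g/2$, and $|\beta|\le2\gamma\mu g_j$. Consider any $T\subseteq S\setminus\{j\}$ and any $T$-step.
\begin{enumerate}[(a)]
\item Every disturbed index $i$ satisfies $i\neq j$ and $\eta_{ij}\,g_j>2\tau g_i$.
\item If no index is disturbed, then $x',s'>\0$, and $|x'_is'_i-x_is_i-\beta e^j_i|\le\sigma\mu g_i$ for all $i\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} We first bound the terms $\Delta x_l\Delta s_l$ from above. For $l\in F\setminus\{j\}$, they are nonpositive by \eqref{eq:lin}. For $l=j$, the same equation gives
\begin{equation}\label{eq:driver}
\Delta x_j\Delta s_j\le\frac{\beta^2}{4x_js_j}\le2\gamma^2\mu g_j\, .
\end{equation}
For $l\in T$, we claim that $\Delta x_l\Delta s_l\le\varepsilon'$. If both factors are positive, then $\Delta x_l\Delta s_l\le x'_ls'_l-x_ls_l$. If both are negative, then $\Delta x_l\Delta s_l\le x_ls_l-x'_ls'_l$, using $x'_l,s'_l>0$. In either case the claim follows from \eqref{eq:nonlin}, and otherwise it is trivial.

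Let us now apply Lemma~\ref{lem:super} to $u=\Delta x$ and $i\in F$. The indices in $T$ contribute at most $n\sqrt{H\varepsilon'}\le\frac12\gamma\sqrt{\mu g_i}$ to the right-hand side. For $i=j$, there is no other contribution. Together with \eqref{eq:driver}, this shows $|\Delta x_j\Delta s_j|\le2\gamma^2\mu g_j$, so $j$ is not disturbed. If $i\neq j$ and $\eta_{ij}g_j\le2\tau g_i$, then
\[
\sqrt{|\Delta x_i\Delta s_i|}\le\sqrt{2\eta_{ij}\gamma^2\mu g_j}+\tfrac12\gamma\sqrt{\mu g_i}\le\left(2\sqrt\tau+\tfrac12\right)\gamma\sqrt{\mu g_i}\le\sqrt{\sigma\mu g_i}\, ,
\]
so $i$ is not disturbed either.

\textbf{(b)} For $i\in T$, both claims follow from \eqref{eq:nonlin}, as $\varepsilon'\le\sigma\mu g_i$. For $i\in F$, we have $x'_is'_i-x_is_i-\beta e^j_i=\Delta x_i\Delta s_i$, which gives the second claim. The numbers $a\coloneqq\Delta x_i/x_i$ and $a'\coloneqq\Delta s_i/s_i$ satisfy $|a+a'|\le4\gamma$ and $|aa'|\le2\sigma$. Hence, $a^2+a'^2\le16\gamma^2+4\sigma<1$, and so $x'_i,s'_i>0$.
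\end{proof}

\subsection{The recursive centering algorithm}
The subroutine is shown as Algorithm~\ref{alg:center}. It starts from a positive point, and increases $\mu$ until both the initial products and $w$ are negligible compared to $\mu g$. It then switches the base vector to $w$, and decreases $\mu$ again. After each change of the target $b+\mu g$, a \emph{sweep} corrects the products one by one. The parameter $\mu$ moves along the grid of numbers $2^a(1+\ell\gamma/8)$ with $a,\ell\in\Z$ and $0\le\ell<8/\gamma$. Consecutive grid values have ratio at most $1+\gamma/8$.

\begin{algorithm}[htb]
\caption{$\Cen_h(\mA,q,w,\varepsilon)$}\label{alg:center}
\begin{algorithmic}[1]
\State \textbf{if} $h=0$ \textbf{then} report failure and terminate.
\State $g\gets\1$
\State Compute a starting point $x\ge\1$ with $s=\mA x+q\ge\1$ ; $\mu\gets1$ ; $b\gets x\circ s-g$ \label{l:start}
\While{$|b_i-w_i|>\gamma\mu g_i/2$ for some $i\in S$}
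  \State Increase $\mu$ to the next grid value ; \textsc{Sweep}
\EndWhile
\State $b\gets w$ ; \textsc{Sweep} \label{l:switch}
\While{$\mu>\varepsilon/2$}
  \State Decrease $\mu$ to the next grid value ; \textsc{Sweep}
\EndWhile
\State \Return $x$
\Statex
\Procedure{Sweep}{}
\For{$j\in S$}
  \State $\beta\gets b_j+\mu g_j-x_js_j$ ; $T\gets\emptyset$
  \Repeat
    \State Compute a $T$-step $(\Delta x,\Delta s)$, using the call \eqref{eq:call} if $T\neq\emptyset$.
    \If{this call fails}
      \State $g_j\gets g_j/2$ \label{l:halve}
      \State \textbf{if} $g_j<H^{-n}$ \textbf{then} report failure and terminate, \textbf{else} go to line~\ref{l:start}.
    \EndIf
    \State Add all disturbed indices to $T$.
  \Until{no index was disturbed}
  \State $x\gets\operatorname{round}(x+\Delta x)$ ; $s\gets\mA x+q$ \label{l:round}
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Starting point and rounding}
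In line~\ref{l:start}, we minimize $\|x\|$ subject to $x\ge\1$ and $\mA x+q\ge(H+1)\1$, and round the result up to an integer vector. Since $\|\mA\|\le H$, the rounded vector satisfies $\mA x+q\ge\1$. The linear program is feasible: we can add $\1$ to the solution of $\LCP(\mA,q+\mA\1-(H+1)\1)$. By Lemma~\ref{lem:section}(b), the starting point has norm $O(H^2(1+\|q\|))$.

In line~\ref{l:round}, we round all entries to integer multiples of $2^{-p}$. Here, $p\ge0$ is the smallest integer for which the rounding keeps $x$ and $s$ positive and changes each product $x_is_i$ by at most $\sigma\mu g_i$.

\medskip

Theorem~\ref{thm:center} is a consequence of the next three lemmas. The first two are proved by induction on $h$. The case $h=0$ is trivial, since $S$ is nonempty and thus has positive depth.

\begin{lemma}\label{lem:invariant}
The assumptions of Lemma~\ref{lem:step} hold whenever a $T$-step is computed. If the algorithm returns a vector $x$, then it satisfies \eqref{eq:task}.
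\end{lemma}
\begin{proof}
By induction, every successful recursive call yields a $T$-step. Let us define the error of index $i$ as $|x_is_i-b_i-\mu g_i|/(\mu g_i)$. We claim that all errors are at most $\gamma$ when a sweep starts, at most $2\gamma$ during the sweep, and at most $\gamma/2$ when it ends. Since $b\ge\0$ throughout, errors of at most $2\gamma$ imply $x\circ s\ge\mu g/2$ and $|\beta|\le2\gamma\mu g_j$.

Consider a sweep that starts with errors at most $\gamma$. By Lemma~\ref{lem:step}(b), the update for $j$ in line~\ref{l:round} preserves positivity, leaves $j$ with error at most $2\sigma$, and increases any other error by at most $2\sigma$. As $2n\sigma=\gamma/2$, the claim holds for this sweep.

After line~\ref{l:start}, all errors are $0$. If all errors are at most $\gamma/2$ and $\mu$ moves to an adjacent grid value, then they become at most $(\gamma/2)(1+\gamma/8)+\gamma/8\le\gamma$. The change of $b$ in line~\ref{l:switch} adds at most $\gamma/2$ to each error. This proves the claim. On termination, $|x_is_i-w_i|\le(1+\gamma/2)\mu g_i\le\varepsilon$ for all $i\in S$.
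\end{proof}

\begin{lemma}\label{lem:learn}
If $\dep(S)\le h$, then the algorithm does not report failure.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:witness}, there is a $g^*\in[H^{-n},1]^S$ with $\dep(N_{g^*}(j))\le h-1$ for all $j\in S$. It suffices to show that $g\ge g^*$ holds throughout. This is true initially.

Suppose that $g\ge g^*$, and that the recursive call fails for the index $j$ and the set $T$. By induction, $\dep(T)\ge h$. Lemma~\ref{lem:witness} shows that $T\not\subseteq N_{g^*}(j)$. Hence, some $i\in T$ satisfies $\eta_{ij}g^*_j\le\tau g^*_i$. This index entered $T$ because it was disturbed, so $\eta_{ij}g_j>2\tau g_i$ by Lemma~\ref{lem:step}(a). In particular, $\eta_{ij}>0$, and dividing the two inequalities gives
\[
\frac{g_j}{g^*_j}>2\,\frac{g_i}{g^*_i}\ge2\, .
\]
Therefore, $g\ge g^*$ remains true after line~\ref{l:halve}.
\end{proof}

It remains to bound the running time. Encoding lengths may be multiplied by $n^{O(1)}$ at each level of the recursion. It is thus important that the number of iterations only depends on the magnitudes of the numbers, which grow much more slowly.

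\begin{lemma}\label{lem:time}
For $h\ge1$, the algorithm terminates in time $\tau^h\Lambda^{O(h)}$.
\end{lemma}
\begin{proof}
Let us define the \emph{range} of a call as $R\coloneqq\max\{1,\|q\|,\sqrt{\|w\|},1/\varepsilon\}$. Note that $1/\gamma\le H^{O(1)}$. The starting point has $\|x\|,\|s\|\le H^{O(1)}R$. The stopping rules of the two while loops therefore give
\begin{equation}\label{eq:mu-range}
1/(4R)\le\mu\le H^{O(n)}R^2
\end{equation}
throughout the call. By the error bounds in the proof of Lemma~\ref{lem:invariant}, all products $x_is_i$ are at most $H^{O(n)}R^2$. By Lemma~\ref{lem:section}, all iterates satisfy $\|x\|,\|s\|\le H^{O(n)}R$, both before and after rounding. The products are also at least $\mu g_i/2$, so all entries of $x$ and $s$ are at least $H^{-O(n)}R^{-2}$. Consequently, $p=O(n\log H+\log R)$ suffices in line~\ref{l:round}, and every entry of every iterate $x$ has $O(n\log H+\log R)$ bits.

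Next, we bound the range of the recursive call \eqref{eq:call}. The vector $c$ in \eqref{eq:child} equals $(\mA u)_T$, where $u$ is the solution $\Delta x$ to \eqref{eq:lin} with $\Delta x_T=\0$. As in \eqref{eq:driver}, we have $u\circ(\mA u)\le\mu\1$, and so $\|c\|\le H\sqrt{H\mu}$ by Lemma~\ref{lem:section}. Since $\|\mA'\|\le H$, we get $\|q'\|\le H^{O(n)}R$. The same bound holds for $\sqrt{\|x_T\circ s_T\|}$, and for $1/\varepsilon'$ by \eqref{eq:mu-range}. Hence, $\log R$ increases by $O(n\log H)$ from one level to the next. There are at most $n$ levels, since $T\subsetneq S$. We conclude that $\log R\le\Lambda^{O(1)}$ in every call, where $\Lambda$ refers to the outermost call.

A single call returns to line~\ref{l:start} at most $O(n^2\log H)$ times. Between two such restarts, it performs $O(\gamma^{-1}(n\log H+\log R))$ sweeps by \eqref{eq:mu-range}. Each sweep computes at most $n^2$ $T$-steps. In total, a call makes $\tau\Lambda^{O(1)}$ recursive calls, and otherwise performs $\tau\Lambda^{O(1)}$ matrix operations, roundings, and linear programming computations. Calls with $h=0$ return immediately. Thus, the entire recursion performs $\tau^h\Lambda^{O(h)}$ such operations.

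Finally, suppose that the input of a call has encoding length $\ell$. As $x$, $\mu$, and $g$ have length $\Lambda^{O(1)}$, Cramer's rule shows that the input of \eqref{eq:call} has length at most $n^{O(1)}(\ell+\Lambda^{O(1)})$. Therefore, all numbers have length $\Lambda^{O(h)}$, and each operation takes time $\Lambda^{O(h)}$.
\end{proof}

\subsection{Finding an exact solution}
We are ready to derive the two main theorems.

\mainthm*
\pairthm*

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:pair}]
\textbf{Parameters.}
For $t\in(0,1]$, the matrix $\mM_t$ is a $\Pm$-matrix by Lemma~\ref{lem:section}. For $B\subseteq[n]$, let $x^B(t)$ be equal to $-(\mM_{BB}+t\mI)^{-1}q_B$ on $B$ and to $0$ elsewhere, and let $s^B(t)\coloneqq\mM_tx^B(t)+q$. Then $s^B(t)$ vanishes on $B$. The entries of both vectors are ratios of polynomials in $t$ whose degrees and coefficient lengths are $L^{O(1)}$. By Cauchy's bound on roots, we can pick $\delta=2^{-L^{O(1)}}$ such that, for every $B$, each entry has constant sign on $(0,\delta]$. By Theorem~\ref{thm:bit}, we can then pick $H=2^{L^{O(1)}}$ satisfying \eqref{eq:H}.

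Let $(\bar x,\bar s)$ be the solution to $\LCP(\mM_\delta,q)$, and let $B$ be the support of $\bar x$. Then $\bar x=x^B(\delta)$. We can thus fix in advance a lower bound $\xi=2^{-L^{O(1)}}$ on the positive entries of $\bar x$. Let $\varepsilon\coloneqq\xi^2/(9H)$.

\textbf{The algorithm.}
Let $h\coloneqq k$ for Theorem~\ref{thm:main}, and $h\coloneqq\lfloor2k\ln n\rfloor+1$ for Theorem~\ref{thm:pair}. We run $\Cen_h(\mM_\delta,q,\0,\varepsilon)$ with $\tau=1,2,4,\ldots$ until it succeeds. By Theorem~\ref{thm:center} and Lemmas~\ref{lem:depth-k} and~\ref{lem:depth-log}, this happens for some $\tau\le2(1+4\hks_k(\mM))$, respectively $\tau\le2(1+4\hko_k(\mM))$. Both bounds are at most $2H$. The total time is as claimed in the two theorems.

The output $(x,s)$ satisfies $(x-\bar x)\circ(s-\bar s)\le x\circ s\le\varepsilon\1$. By Lemma~\ref{lem:section}(a), $\|x-\bar x\|\le\sqrt{H\varepsilon}=\xi/3$. Hence, we can read off $B=\{i\mid x_i>\xi/2\}$. We finish by solving the linear system
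\begin{equation}\label{eq:final}
s=\mM x+q\, ,\quad x,s\ge\0\, ,\quad s_B=\0\, ,\quad x_{[n]\setminus B}=\0\, .
\end{equation}
Any solution to \eqref{eq:final} solves $\LCP(\mM,q)$. If there is none, we conclude that the LCP has no solution.

\textbf{Correctness of this conclusion.}
Assume that $\LCP(\mM,q)$ has a solution $(x^*,s^*)$. By the choice of $\delta$, the pair $(x,s)=(x^B(t),s^B(t))$ solves $\LCP(\mM_t,q)$ for every $t\in(0,\delta]$. For $u\coloneqq x-x^*$, we have $\mM u=s-s^*-tx$ and $u\circ(s-s^*)\le\0$. Therefore,
\[
u_i(\mM u)_i\le-t\,x_i(x_i-x^*_i)\le t\,(x^*_i)^2/4\qquad\forall i\in[n]\, .
\]
Substituting into \eqref{eq:handicap} gives $x^\top(x-x^*)\le\hk(\mM)\,(x^*)^\top x^*$. Thus, $x^B(t)$ remains bounded as $t\to0$, and any limit point yields a solution to \eqref{eq:final}.
\end{proof}

\section{Hardness of approximation and of preconditioning}\label{sec:hard}
In this section, we prove Theorem~\ref{thm:hard}. As in \cite{MVV}, we encode Max-Cut by an incidence matrix placed inside a triangular matrix. We amplify the gap by connecting many such gadgets in series, and close them into a ring so that no rescaling can undo the amplification.

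A \emph{ring} consists of \emph{stages} $r\in\Z_R$, where $R\ge4$ is even. Stage $r$ is given by a multigraph $G_r=(V_r,E_r)$, a number $C_r\ge\max\{1,|E_r|\}$, and a multiplier $\lambda_r>0$. It has one index $u_r$, an index $(r,v)$ for each vertex $v$, and two indices $(r,v,v')$ and $(r,v',v)$ for each edge $vv'$. The matrix of the ring is $\mM\coloneqq\mI-\mN$, where $y=\mN x$ is defined by
\[
y_{(r,v)}=x_{u_r}\, ,\qquad y_{(r,v,v')}=x_{(r,v)}-x_{(r,v')}\, ,\qquad y_{u_{r+1}}=\pm o_r\, ,\quad\mbox{with}\quad o_r\coloneqq\lambda_r\Bigl(C_rx_{u_r}+\sum_{(r,v,v')}x_{(r,v,v')}\Bigr)\, .
\]
The sign is negative for $r=0$ and positive otherwise. We call $y_{u_r}$ the input, $o_r$ the output, and $\Gamma_r\coloneqq\lambda_r(C_r+\mc(G_r))$ the \emph{gain} of stage $r$. Let $n$ denote the order of $\mM$.

\begin{lemma}\label{lem:ring}
The matrix $\mM$ of a ring has the following properties.
\begin{enumerate}[(a)]
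\item It is a $\Pm$-matrix.
\item If $\Gamma_r\le1$ for all $r$, then $\hk(\mM)\le n^2$. If $\prod_r\Gamma_r\le1$, then $\hks(\mM)\le n^2$.
\item If $r'\notin\{r,r-1\}$, then $\eta_{u_{r'}u_r}\ge\frac14(\Gamma_r\Gamma_{r+1}\cdots\Gamma_{r'-1})^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The term $x_i(\mM x)_i=x_i(x_i-y_i)$ is nonpositive if and only if $x_i=\theta_iy_i$ for some $\theta_i\in[0,1]$. If this holds for all indices of stage $r$, then its output equals its input multiplied by
\begin{equation}\label{eq:factor}
\lambda_r\theta_{u_r}\Bigl(C_r+\sum_{(r,v,v')}\theta_{(r,v,v')}\bigl(\theta_{(r,v)}-\theta_{(r,v')}\bigr)\Bigr)\, .
\end{equation}
The absolute value of the sum is at most $\sum_{vv'\in E_r}|\theta_{(r,v)}-\theta_{(r,v')}|$, which is at most $\mc(G_r)$ by convexity. Hence, \eqref{eq:factor} lies in $[0,\Gamma_r]$. A maximum cut gives values $\theta_i\in\{0,1\}$ for which it equals $\Gamma_r$.

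\textbf{(a)} Let $x\circ(\mM x)\le\0$. Going around the ring shows that $y_{u_0}$ is a nonpositive multiple of itself. Thus, $y_{u_0}=0$, which implies $x=\0$. The claim follows from Lemma~\ref{lem:P}.

\textbf{(b)} Assume all gains are at most $1$, and let $\cI^+_\mM(x)=\{j\}$. Fix values $\theta_i$ as above for all $i\neq j$. Let $t$ and $o$ be the input and the output of the stage $r$ containing $j$. We can write $y_j=\zeta t$ and $o=\alpha t+\nu x_j$, with coefficients that only depend on $\theta$. Here, $\alpha$ and $\alpha+\nu\zeta$ are the values of \eqref{eq:factor} for $\theta_j=0$ and $\theta_j=1$, and so they are nonnegative. Further, $|\nu|\le1$: it is at most $\Gamma_r$ if $j=u_r$, and at most $\lambda_r|E_r|$ otherwise.

The other stages give $t=-\pi o$ for some $\pi\in[0,1]$. Hence, $o=\nu x_j/(1+\pi\alpha)$, and
\[
\frac{y_j}{x_j}=\frac{-\pi\nu\zeta}{1+\pi\alpha}\le\frac{\pi\alpha}{1+\pi\alpha}\le\frac12\, .
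\]
This shows $x_j(\mM x)_j\ge x_j^2/2$. Since $|o|\le|x_j|$, all inputs have absolute value at most $|x_j|$, and consequently $\|y\|\le2|x_j|$. For $i\neq j$, we obtain $-x_i(\mM x)_i\le y_i^2/4\le x_j^2$. Thus, $\eta_{ij}\le2$, and Lemma~\ref{lem:first-level} gives $\hk(\mM)\le n^2$.

If only $\prod_r\Gamma_r\le1$ is assumed, choose numbers $d_r>0$ with $d_r\Gamma_r\le d_{r+1}$ for all $r\in\Z_R$. Let $\mD\in\Dp$ have entries $d_r$ on stage $r$. Then $\mD^{-1}\mM\mD$ is the matrix of a ring with gains $\Gamma_rd_r/d_{r+1}\le1$. Substituting $\mD x$ for $x$ in \eqref{eq:handicap} shows $\hk(\mD^{-2}\mM)=\hk(\mD^{-1}\mM\mD)\le n^2$.

\textbf{(c)} Set $x_{u_r}=1$, and use the maximizing values $\theta_i$ for the other indices of the stages $r,\ldots,r'-1$. Let $x_{u_{r'}}=y_{u_{r'}}/2$, and set all remaining entries to $0$. As $x$ vanishes on stage $r-1$, we have $y_{u_r}=0$. The only nonzero entries of $x\circ(\mM x)$ are $1$ at $u_r$, and $-\frac14(\Gamma_r\cdots\Gamma_{r'-1})^2$ at $u_{r'}$.
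\end{proof}

\hardthm*
\begin{proof}
The standard reduction \cite[Theorem 9.5]{Papadimitriou} turns a CNF formula $\varphi$ into a multigraph $G=(V,E)$ and an integer $c$ such that $\mc(G)\le c$, with equality if and only if $\varphi$ is satisfiable. For an integer $Q>c+|E|$ of polynomial size, let a \emph{$\varphi$-stage} be the stage with multigraph $G$, $C=Q-c$, and $\lambda=1/(Q-\frac12)$. If $\varphi$ is satisfiable, then its gain is
\[
\Gamma\coloneqq\frac{Q}{Q-\frac12}\ge2^{1/(2Q)}\, .
\]
Otherwise, its gain is at most $(Q-1)/(Q-\frac12)\le1/\Gamma$. Both $Q$ and $n/R$ are polynomially bounded in the size of the formulas used. We can therefore choose a polynomially bounded $R$ with
\[
R/2\ge n^{1-\epsilon}+1\qquad\mbox{and}\qquad\Gamma^R/4>1+4\cdot2^{n^{1-\epsilon}}\, .
\]

\textbf{(i)} Consider the ring of $R$ $\varphi$-stages. If $\varphi$ is unsatisfiable, then $\hk(\mM)\le n^2$ by Lemma~\ref{lem:ring}(b). Otherwise, by Lemma~\ref{lem:ring}(c), any two indices $i\neq j$ among $u_0,u_2,\ldots,u_{R-2}$ satisfy $\sqrt{\eta_{ij}\eta_{ji}}\ge\Gamma^R/4$. Thus, $1+4\hko_k(\mM)\ge\Gamma^R/4$ whenever $k+1\le R/2$.

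\textbf{(ii)} Suppose that such an algorithm exists. Given two formulas $\varphi_0$ and $\varphi_1$, let stages $0,\ldots,R/2-1$ be $\varphi_0$-stages, and let the others be $\varphi_1$-stages, with a common $Q$. We run the algorithm on this ring within its time bound. We select $\varphi_0$ if it returns a matrix $\diag{d}$ with $d_{u_{R/2}}<d_{u_0}$, and $\varphi_1$ otherwise.

Assume that exactly one of the formulas is satisfiable. Then $\hks(\mM)\le n^2$ by Lemma~\ref{lem:ring}(b), so the algorithm returns $d$ with $\hk(\diag{d}\mM)\le2^{n^{1-\epsilon}}$. If the satisfiable formula is $\varphi_0$, then $\eta_{u_{R/2}u_0}\ge\Gamma^R/4$, and \eqref{eq:eta-basic} forces $d_{u_{R/2}}<d_{u_0}$. If it is $\varphi_1$, we get the reverse inequality. Hence, we select a satisfiable formula whenever at least one of the two is satisfiable. As observed by Selman \cite{Selman}, this decides satisfiability: we fix the variables one by one, each time selecting between the two possible values.
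\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
We have placed the optimized handicap number at the start of a hierarchy that exhausts the sufficient matrices. At each fixed level, the LCP is solvable in time polynomial in the input size and the corresponding handicap. The general problem remains open. The rings in Section~\ref{sec:hard} show that $\hko_k(\mM)$ can stay exponentially large up to $k=n^{1-\epsilon}$, so a polynomial algorithm cannot come from bounding these numbers alone.

It would be interesting to know whether $k$ can be removed from the exponent, giving a running time of the form $f(k)\cdot\mathrm{poly}(L,\hks_k(\mM))$. We also do not know how large the gap between $\hko_k(\mM)$ and $\hks_k(\mM)$ can be, or whether the factor $\log n$ in Theorem~\ref{thm:pair} is needed. Finally, in view of \cite{MVV}, one may hope to replace $(1+\hks_k(\mM))^k$ in Theorem~\ref{thm:main} by its square root.

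\end{document}
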